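\documentclass[lettersize,journal]{IEEEtran}
\usepackage{algorithm,algorithmic,amsthm,amsmath,amssymb,booktabs,makecell,cite}
\usepackage[flushleft]{threeparttable}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\du}{\delta_{\mathrm u}}
\newcommand{\dd}{\delta_{\mathrm d}}

\begin{document}
\title{Optimal Communication-Compressed Distributed Learning with Randomly Stopped Error Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contractive compressors such as top-$k$ and scaled sign make the messages of distributed learning short, but their bias slows convergence. For non-convex problems with $N$ workers and $\delta$-contraction operators in both directions, LIEC-SGD converges at the rate $O(1/\sqrt{NT}+1/(\delta T)^{2/3})$. The best known rate misses the lower bound $\Omega(1/\sqrt{NT}+1/(\delta T))$ by logarithmic factors. We propose Randomly Stopped Error Compensated SGD (RSEC-SGD), which attains $O(1/\sqrt{NT}+1/(\delta T))$ with no logarithm. It uses one stochastic gradient and one compressed message per direction for each model update, never sends a full vector, and allows heterogeneous data. Each worker compensates its compression error locally a random number of times and transmits only the last output. This makes every $\delta$-contraction operator unbiased, with a variance parameter arbitrarily close to the best possible value $1/\delta-1$. We also prove that untransmitted calls to the compressor are necessary. Among linear-span algorithms with at most $m$ calls per node and iteration, the optimal number of iterations for reaching squared gradient norm $\epsilon$ is $\Theta\big(\frac{L\Delta}{\epsilon}\big[\frac{\sigma^2}{N\epsilon}+\frac1\delta+\frac1{m\delta}\ln(1+\frac{\delta\sigma^2}{\epsilon})\big]\big)$. Classical error compensation has $m=1$, and so cannot avoid the logarithm.
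\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} models are usually trained by many workers, each of which holds part of the data and communicates with a central server. Together the $N$ workers minimize
\begin{equation}\label{problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\quad f_i(x)=\E_{\xi\sim\mathcal D_i}f_i(x,\xi),
\end{equation}
over $x\in\R^d$, where $\mathcal D_i$ is the data distribution of worker $i$. Parallel SGD (P-SGD) reduces the squared gradient norm at the rate $O(1/\sqrt{NT}+1/T)$, which gives a speedup linear in $N$. It also sends a dense vector each way over every link in every iteration, and this traffic often limits the speed of training.

Compression shortens these vectors, and error compensation repairs the resulting bias \cite{seide,stich,karimireddy}. DoubleSqueeze \cite{tang} compresses both the uplink and the downlink, at the price of an extra term $\delta^{-4/3}T^{-2/3}$ in the rate. The LIEC-SGD algorithm of Cheng et al.~\cite{liec} lowers this term to $\delta^{-2/3}T^{-2/3}$ with the help of an uncompressed exchange every $\lfloor1/\delta\rfloor$ iterations. The strongest general guarantee that we know is that of Neolithic \cite{huang,he}. It comes within logarithmic factors of the lower bound $\Omega(1/\sqrt{NT}+1/(\delta T))$, using a large batch and many communication rounds for each update. This leaves two questions. Can the logarithm be removed? If so, can it be removed by an algorithm that updates the model after every sample and every message? We answer both, with the following contributions.

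\textbf{New Distributed Algorithm.} We give a compensation rule that turns an arbitrary $\delta$-contraction operator into an unbiased one (Lemma~\ref{lem:op}). The message remains a single output of the original operator. The uplink errors of different workers then cancel on average, and RSEC-SGD is built to exploit this.

\textbf{Optimal Convergence Rate.} RSEC-SGD converges at the rate $O(1/\sqrt{NT}+1/(\delta T))$ without bounded gradients or bounded dissimilarity (Theorem~\ref{thm:main}, Corollary~\ref{cor:rate}). Linear speedup starts after $O(N/\delta^2)$ iterations, compared with $O(N^3/\delta^4)$ for LIEC-SGD. Moreover, every term caused by uplink compression decreases with $N$ (Corollary~\ref{cor:asym}).

\textbf{Matching Lower Bounds.} We determine, up to numerical constants, the complexity of linear-span algorithms for every limit on the number of compressor calls (Theorem~\ref{thm:minimax}). With one call per iteration, linear speedup needs order $N\ln^2N/\delta^2$ iterations. Hence no sharper analysis of Neolithic could give our rate. Table~\ref{tab} collects the results.

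\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm, $x_{(k)}$ is the $k$-th coordinate of $x$, and $[N]=\{1,\dots,N\}$. A bar denotes the average over workers, as in $\bar b=\frac1N\sum_ib^i$. In formal statements, $O$, $\Omega$ and $\Theta$ hide only numerical constants.

\begin{table*}[t]
\caption{Iterations Needed to Reach $\E\|\nabla f\|^2\le\epsilon$ with General $\delta$-contraction Operators.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{threeparttable}
\begin{tabular}{ccccc}
\toprule
Algorithm & Complexity\tnote{a} & Compression & \makecell{Threshold of $T$ for\\linear speedup} & Additional requirement\\
\midrule
DoubleSqueeze \cite{tang} & $O\big(\frac1{N\epsilon^2}+\frac1{\delta^2\epsilon^{3/2}}\big)$ & Bidirectional & $O(N^3/\delta^8)$ & Bounded errors\\
LIEC-SGD \cite{liec} & $O\big(\frac1{N\epsilon^2}+\frac1{\delta\epsilon^{3/2}}\big)$ & Bidirectional & $O(N^3/\delta^4)$ & Full vectors, similar data\\
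EF21-SGD2M \cite{fatkhullin} & $O\big(\frac1{N\epsilon^2}+\frac1{\delta^{2/3}\epsilon^{4/3}}+\frac1{\delta\epsilon}\big)$ & Unidirectional & $O(N^2/\delta^2)$ & Initial batch\\
Neolithic \cite{huang,he} & $\tilde O\big(\frac1{N\epsilon^2}+\frac{\ln(1/\epsilon)}{\delta\epsilon}\big)$ & Bidirectional & $\tilde O(N/\delta^2)$ & Many rounds per update\\
\midrule
Best with one call (Theorem~\ref{thm:minimax}) & $\Theta\big(\frac1{N\epsilon^2}+\frac{\ln(2+\delta/\epsilon)}{\delta\epsilon}\big)$ & Bidirectional & $\Theta(N\ln^2N/\delta^2)$ & --\\
RSEC-SGD (Corollary~\ref{cor:rate}) & $O\big(\frac1{N\epsilon^2}+\frac1{\delta\epsilon}\big)$ & Bidirectional & $O(N/\delta^2)$ & Local compressor calls\tnote{b}\\
\bottomrule
\end{tabular}
\begin{tablenotes}
\item[a] An iteration allows one stochastic gradient per worker and one message per direction. The dependence on $L$, $\sigma$ and the initial point is omitted.
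\item[b] See Assumption~\ref{as:indep} and the discussion in Section~\ref{sec:alg}.
\end{tablenotes}
\end{threeparttable}
\end{table*}

\section{Related Work}
\subsection{Distributed Training}
The rate of P-SGD is optimal by the lower bounds of \cite{carmon,arjevani}, which use a chain-like function. Dividing the links of such a chain among workers forces them to communicate \cite{shamir,lu}. In this way \cite{huang} obtains the term $\Omega(1/(\delta T))$ for compressed training, with uplink compressors that share their randomness. Lower bounds for a compressed downlink appear in \cite{marinap,tyurin}, and optimal regret bounds for online convex problems in \cite{yang}. These bounds rest on random sparsification or random erasure. Both are unbiased after scaling, so they do not reveal the additional cost of bias that we find in Theorem~\ref{thm:minimax}.

\subsection{Gradient Compression}
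An unbiased compressor with variance parameter $\omega$ becomes a $\frac1{1+\omega}$-contraction after scaling \cite{beznosikov}. Independent unbiased compressors admit rates that improve with $N$, as shown for DASHA \cite{dasha} and, with a compressed downlink, for M4 \cite{begunov}.

Two earlier constructions go in the opposite direction. The induced compressor of \cite{horvath} adds an unbiased compression of the residual, which needs a second operator and a second message. Closest to our Lemma~\ref{lem:op} is the multilevel Monte Carlo scheme of \cite{zukerman}. It takes a hierarchy of compressors that ends in the identity and sends a reweighted difference of two adjacent levels. We use the same principle of sampling one term of a telescoping series, which is classical in simulation \cite{rhee}. Our construction needs only one black-box operator, and its variance bound in terms of $\delta$ is sharp.

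\subsection{Error-compensation Framework}
Error compensation originates in \cite{seide} and is analyzed in \cite{stich,karimireddy}. Its use on the server is studied in \cite{tang,zheng,ef21p}. EF21 \cite{ef21} handles heterogeneous data by compressing differences. Momentum, double momentum \cite{fatkhullin} and error control \cite{econtrol} extend this to small batches, but leave terms that decay more slowly than $1/T$ and do not improve with $N$. Neolithic \cite{huang} repeatedly compresses the residual and transmits all the outputs until the bias is negligible. This is the source of its logarithm.

\section{Methodology}
\subsection{Problem Setup}
\subsubsection{Definition}
\begin{definition}[$\delta$-contraction operator]\label{def:c}
For $\delta\in(0,1)$, a possibly random map $\cC:\R^d\to\R^d$ is a $\delta$-contraction operator if $\E\|x-\cC(x)\|^2\le(1-\delta)\|x\|^2$ for every $x$.
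\end{definition}
Top-$k$, random-$k$, scaled sign and its blockwise version are examples. So are the identity and the \emph{erasure operator}, which returns $x$ with probability $\delta$ and $0$ otherwise.

\begin{definition}[Repeated compression \cite{huang}]\label{def:rep}
Let $\cC^{[0]}(x)=0$ and $\cC^{[j]}(x)=\cC^{[j-1]}(x)+\cC(x-\cC^{[j-1]}(x))$.
\end{definition}
The vector $\cC^{[R]}(x)$ is a sum of $R$ outputs of $\cC$. By induction, $\cC^{[R]}$ is a $(1-(1-\delta)^R)$-contraction operator.

\subsubsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
Samples are independent. For all $i$ and $x$, $\E\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Compressors]\label{as:indep}
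Worker $i$ can evaluate a $\du$-contraction operator $\cC_i$, and the server can evaluate a $\dd$-contraction operator $\cC_0$. Every call to a random operator uses fresh, independent randomness.
\end{assumption}
The independence condition is vacuous for deterministic operators such as top-$k$ and scaled sign. Heterogeneity enters only at the initial point, through
\[
G^2=\frac1N\sum_{i=1}^N\|\nabla f_i(x_0)\|^2 .
\]
Smoothness gives $\|\nabla f(x_0)\|^2\le2L\Delta$, so $G^2\le2L\Delta$ when all the $f_i$ coincide.

\subsection{RSEC-SGD Algorithm}\label{sec:alg}
Algorithm~\ref{alg:op} is the compensation rule. A worker that is to send $x$ would stop at the first output $c_1$ with probability $1-q$. If it continues, its target becomes $(x-(1-q)c_1)/q$, which is exactly what keeps the expectation equal to $x$. It then treats the new target in the same way. The parameter $m$ limits the number of calls. Unless stated otherwise, $m=\infty$ and $q=\sqrt{1-\delta}$.

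\begin{algorithm}[t]
\caption{Randomly stopped compensation $\cQ[\cC](x)$}\label{alg:op}
\begin{algorithmic}[1]
\REQUIRE Vector $x$, $\delta$-contraction operator $\cC$, $q\in(1-\delta,1)$, limit $m\in\{1,2,\dots,\infty\}$.
\STATE Draw $J\ge1$ privately, with $\mathbb P(J=k)=(1-q)q^{k-1}$
\STATE $z_1=x$
\FOR{$k=1,\dots,\min\{J,m\}-1$}
\STATE $c_k=\cC(z_k/\delta)$, \quad $z_{k+1}=(z_k-(1-q)c_k)/q$
\ENDFOR
\ENSURE $\cC(z_J/\delta)$ if $J<m$, and $\cC(z_m)$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{RSEC-SGD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$; parameters $\eta,\beta,\alpha$; vectors $b^i$ known to worker $i$ and the server (by default $0$). Set $u_{-1}^i=v_{-1}^i=b^i$, $r_{-1}^i=0$, $g_{-1}=\bar b$, $e_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Worker $i$:}
\STATE $u_t^i=(1-\beta)u_{t-1}^i+\beta\nabla f_i(x_t,\xi_t^i)$
\STATE $v_t^i=(1-\beta)v_{t-1}^i+\beta u_t^i$, \quad $s_t^i=v_t^i-v_{t-1}^i$
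\STATE Send $p_t^i=\cQ[\cC_i](s_t^i+\alpha r_{t-1}^i)$
\STATE $r_t^i=r_{t-1}^i+s_t^i-p_t^i$
\STATE \textbf{Server:}
\STATE $g_t=g_{t-1}+\frac1N\sum_{i=1}^Np_t^i$
\STATE Broadcast $p_t=\cC_0(e_t+g_t)$; \quad $e_{t+1}=e_t+g_t-p_t$
\STATE \textbf{All nodes:} $x_{t+1}=x_t-\eta p_t$
\ENDFOR
\ENSURE $x_t$ with $t$ uniform in $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the full method. Each worker averages its gradients twice (lines 3--4), so that the increments $s_t^i$ carry little noise. It sends the increment together with a fraction of its accumulated error (lines 5--6). The server thereby holds
\begin{equation}\label{eq:g}
g_t=\bar v_t-\bar r_t ,
\end{equation}
and it broadcasts this vector with ordinary error compensation (line 9). All nodes keep the same model, so no model averaging is needed.

\textbf{Discussion.} Double momentum is taken from \cite{fatkhullin}, the damped recursion in lines 5--6 from DASHA \cite{dasha}, and line 9 from \cite{tang,zheng}. Algorithm~\ref{alg:op} is what makes the DASHA recursion available for biased operators. Its price is local computation: it needs a valid value of $\delta$ and makes up to $2/\delta$ calls per message in expectation. The blocked variant in Case 3 below has the same optimal complexity with at most $9/8$ expected calls per message, but it uses mini-batches.

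\subsection{Theoretical Analysis}
We begin with Algorithm~\ref{alg:op} and then treat three cases. All proofs follow the references.

\begin{lemma}\label{lem:op}
Let $\cC$ be a $\delta$-contraction operator, $q\in(1-\delta,1)$, $\omega=\frac{1-\delta}{q-(1-\delta)}$ and $\cQ=\cQ[\cC]$.

(a) If $m=\infty$, the expected number of calls is $\frac1{1-q}$, and
\[
\E\cQ(x)=x,\qquad \E\|\cQ(x)-x\|^2\le\omega\|x\|^2 .
\]

(b) If $m<\infty$, then $\E\|\cQ(x)-x\|^2\le2\omega\|x\|^2$ and
\[
\|\E\cQ(x)-x\|^2\le(1-\delta)q^{m-1}\|x\|^2 .
\]
For $q=\sqrt{1-\delta}$ we have $\omega=\frac q{1-q}$ and $\frac1{1-q}\le\frac2\delta$.
\end{lemma}

\begin{remark}
As $q\to1$, $\omega$ tends to $1/\delta-1$, and no other choice of input can do better. Indeed, an output $Z$ of the erasure operator is nonzero with probability at most $\delta$ whatever the input, so $\|\E Z\|^2\le\delta\,\E\|Z\|^2$. Lemma~\ref{lem:op} is thus a sharp converse of the fact that a scaled unbiased compressor is contractive.
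\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:indep} hold. Take $\alpha=\du/4$, $0<\beta\le\min\{\dd,\du\sqrt N\}$ and $0<\eta\le\frac\beta{48L}$. Then Algorithm~\ref{alg:main} satisfies
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le{}&\frac{4\Delta}{\eta T}+\frac{16\beta\sigma^2}N+\frac{512\beta^3\sigma^2}{\du^2N}\\
&+\frac{32B_0}{\beta T}+\frac{256\beta B_1}{\du^2NT},
\end{align*}
where $B_0=\E\|\bar b-\nabla f(x_0)\|^2$ and $B_1=\frac1N\sum_i\E\|b^i-\nabla f_i(x_0)\|^2$.
\end{theorem}

Below we write $\theta=NL\Delta/(\sigma^2T)$, with $\theta=\infty$ if $\sigma=0$, and take $\eta=\beta/(48L)$.

$\bullet$ \textbf{Case 1: equal compression in both directions}

\begin{corollary}\label{cor:rate}
Let $\du=\dd=\delta$ and $\beta=\min\{\delta,\sqrt\theta\}$.

(a) With $b^i=0$, for every $T\ge1$ the left side in Theorem~\ref{thm:main} is at most
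\[
784\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{256\,(L\Delta+G^2/N)}{\delta T}.
\]

(b) If $\beta T\ge2$, a warm start of $2T$ iterations, using only compressed messages, gives vectors $b^i$ for which it is
\[
O\bigg(\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{L\Delta}{\delta T}+\frac{G^2}Ne^{-\delta T/2}\bigg).
\]
If $\beta T<2$, then $\|\nabla f(x_0)\|^2$ already obeys this bound.
\end{corollary}

\begin{remark}
After tuning the learning rate subject to its condition $\eta<\delta/(10L)$, Theorem 1 of \cite{liec} gives
\[
O\bigg(\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big(\frac{L\Delta\sigma}{\delta T}\Big)^{2/3}+\frac{L\Delta}{\delta T}\bigg).
\]
Its proof takes $\nabla f_i=\nabla f$ \cite[Lemma 4]{liec}, in which case $G^2\le2L\Delta$. Corollary~\ref{cor:rate} removes the middle term, the restriction on the data and the uncompressed iterations. Compared with Neolithic, it removes the logarithms, the large batches and the repeated communication. The analysis of Neolithic does allow the workers' compressors to be dependent, which Assumption~\ref{as:indep} excludes.
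\end{remark}

$\bullet$ \textbf{Case 2: different compression in the two directions}

\begin{corollary}\label{cor:asym}
With $b^i=0$ and $\beta=\min\{\dd,\du\sqrt N,\sqrt\theta,(\du^2\theta)^{1/4}\}$, the left side in Theorem~\ref{thm:main} is
\[
O\bigg(\!\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{L\Delta}{\dd T}+\Big(\frac{L^3\Delta^3\sigma^2}{\du^2NT^3}\Big)^{\!1/4}\!+\frac{L\Delta+G^2}{\du\sqrt N\,T}\bigg).
\]
\end{corollary}

\begin{remark}
With an uncompressed downlink, the last two terms are those of EF21-SGD2M \cite{fatkhullin} divided by $N^{1/4}$ and $N^{1/2}$, apart from initialization. The same uplink dependence is obtained in \cite{begunov} for unbiased sparsifiers, using mini-batches and occasional full vectors. Here it holds for every contraction operator. This does not conflict with the uplink lower bound of \cite{huang}, whose compressors share randomness among the workers.
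\end{remark}

$\bullet$ \textbf{Case 3: a limit on the number of compressor calls}

\begin{definition}[The class $\cA_m$]\label{def:class}
Let $x_0=0$. The server and the workers keep subspaces $V_0$ and $V_1,\dots,V_N$, all initially $\{0\}$. In one iteration, worker $i$ evaluates at most one stochastic gradient and makes at most $m$ calls to $\cC_i$ (finitely many if $m=\infty$). These are made in any order, at points of the current $V_i$, and each result is added to $V_i$. At most one call, designated before its output is seen, is transmitted and added to $V_0$. The server then makes at most $m$ calls to $\cC_0$ in the same way, and its designated output is added to every $V_i$. The final answer lies in $V_0+\dots+V_N$. All choices may be random and may depend on the past of all nodes.
\end{definition}

MEM-SGD \cite{stich}, DoubleSqueeze, EF21 and its momentum variants, EControl and Neolithic lie in $\cA_1$, provided that every communication round is counted and that initial states are not sent uncompressed. RSEC-SGD lies in $\cA_\infty$. LIEC-SGD is outside these classes because it sends full vectors.

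Let $T_m(\epsilon)$ be the least $T$ for which some $T$-iteration algorithm in $\cA_m$ returns $x$ with $\E\|\nabla f(x)\|^2\le\epsilon$ on every instance, in any dimension, that satisfies Assumptions~\ref{as:smooth}--\ref{as:indep} with $\du=\dd=\delta$ and $G^2\le2L\Delta$.

\begin{theorem}\label{thm:minimax}
There is a numerical constant $c_0>0$ such that, for all $N\ge2$, $\delta\le1/2$, $\sigma\ge0$, $m\in\{1,2,\dots,\infty\}$ and $0<\epsilon\le c_0L\Delta$,
\[
T_m(\epsilon)=\Theta\bigg(\frac{L\Delta}\epsilon\bigg[\frac{\sigma^2}{N\epsilon}+\frac1\delta+\frac1{m\delta}\ln\Big(1+\frac{\delta\sigma^2}\epsilon\Big)\bigg]\bigg).
\]
\end{theorem}

\begin{remark}
Taking $m=\infty$ shows that Corollary~\ref{cor:rate} is optimal in this model. For general $m$, put $u=\delta\sigma^2/(N\epsilon)$. The bracket equals $\frac1\delta[u+1+\frac1m\ln(1+Nu)]$. Since $\ln(1+Nu)\le\ln N+u$, a limit of $m=\lceil\ln N\rceil$ calls already gives the optimal order. Since $\ln(1+Nu)\ge\ln N$ for $u\ge1$, the first term dominates only once $u$ reaches order $1+(\ln N)/m$. Linear speedup therefore starts at
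\[
T=\Theta\bigg(\frac{L\Delta}{\sigma^2}\cdot\frac N{\delta^2}\Big(1+\frac{\ln N}m\Big)^2\bigg).
\]
\end{remark}

\begin{remark}
The first two terms of the lower bound follow known arguments \cite{arjevani,huang,marinap}. The logarithmic term is the new part. Our hard compressor deletes the newest useful coordinate unless that coordinate carries a constant share of the input's energy, and it masks the deletion with noise. A worker can use the outputs to cancel its gradient noise, much as in coding with feedback \cite{sk}. We show that one call improves its signal-to-noise ratio by a factor of at most $1+4\delta$. This argument uses the span restriction, and we make no claim for arbitrary encodings.
\end{remark}

\section{Conclusion}
Stopping local error compensation at a random time removes the bias of any contraction operator without lengthening the message. The resulting algorithm, RSEC-SGD, attains the optimal non-convex rate under bidirectional compression with one sample and one message per direction for each update. Linear-span algorithms that call the compressor once per iteration must lose a logarithm, and Theorem~\ref{thm:minimax} gives the whole trade-off between these two cases. Our results concern samples and messages. We have not run experiments, and the effect of the additional calls on wall-clock time remains to be measured.

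\clearpage
\onecolumn
\appendices
\section{Theoretical Analysis}
\subsection{Useful Inequalities}
For a random sequence $a=(a_t)$, and for a family $a=(a_t^i)$ indexed also by the workers, define respectively
\[
\|a\|_T^2=\frac1T\sum_{t=0}^{T-1}\E\|a_t\|^2,\qquad
\|a\|_T^2=\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\E\|a_t^i\|^2 .
\]
Both satisfy the triangle inequality. They are finite for all sequences in Algorithm~\ref{alg:main}, by induction on $t$. For scalars $(h_j)_{j\ge0}$, write $(h*a)_t=\sum_{j=0}^th_ja_{t-j}$. We use three facts.
\begin{itemize}
\item \textbf{Jensen's inequality:} $\|\bar a\|_T\le\|a\|_T$.
\item \textbf{Young's convolution inequality:} $\|h*a\|_T\le(\sum_j|h_j|)\|a\|_T$.
\item \textbf{Orthogonality:} if the $a_t^i$ are pairwise orthogonal in $L^2$ and $\E\|a_t^i\|^2\le\sigma^2$, then $\|h*a\|_T^2\le\sigma^2\sum_jh_j^2$ and $\|h*\bar a\|_T^2\le\frac{\sigma^2}N\sum_jh_j^2$.
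\end{itemize}

\subsection{Proofs of the Upper Bounds}

\begin{IEEEproof}[\textbf{Proof of Lemma~\ref{lem:op}}]
Put $\rho=1-q\in(0,\delta)$, so that $1+\omega=q/(\delta-\rho)$. Continue the recursion for $(z_k,c_k)$ for all $k\ge1$, independently of $J$, and let $\E_k$ denote expectation given $z_k$. Expanding Definition~\ref{def:c} at the point $z_k/\delta$ and multiplying by $\delta$ gives
\[
\E_k\big[\|z_k\|^2-2\langle z_k,c_k\rangle+\delta\|c_k\|^2\big]\le0 .
\]
On the other hand, $qz_{k+1}=z_k-\rho c_k$ gives the identity
\begin{align*}
\rho\|c_k\|^2+(1+\omega)\big(q\|z_{k+1}\|^2-\|z_k\|^2\big)
&=\rho\|c_k\|^2+\frac{\|z_k-\rho c_k\|^2-q\|z_k\|^2}{\delta-\rho}\\
&=\frac\rho{\delta-\rho}\big[\|z_k\|^2-2\langle z_k,c_k\rangle+\delta\|c_k\|^2\big].
\end{align*}
The left side therefore has nonpositive expectation. Multiply by $q^{k-1}$ and sum over $k<n$. With $U_n=q^{n-1}\E\|z_n\|^2$, we obtain
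\begin{equation}\label{eq:energy}
\sum_{k<n}\rho q^{k-1}\E\|c_k\|^2+(1+\omega)U_n\le(1+\omega)\|x\|^2 .
\end{equation}
In particular, $U_n\le\|x\|^2$. The recursion also telescopes to
\begin{equation}\label{eq:tele}
x=\sum_{k<n}\rho q^{k-1}c_k+q^{n-1}z_n .
\end{equation}

(a) Here $\cQ(x)=c_J$. Letting $n\to\infty$ in \eqref{eq:energy} gives $\E\|c_J\|^2\le(1+\omega)\|x\|^2$. Since $\|q^{n-1}\E z_n\|^2\le q^{n-1}U_n\to0$, taking expectations in \eqref{eq:tele} gives $\E c_J=x$. The variance bound follows. The number of calls is $J$, whose mean is $1/(1-q)$.

(b) Let $Z=c_J$ if $J<m$, and $Z=z_m$ otherwise. Note that $\mathbb P(J\ge m)=q^{m-1}$. By \eqref{eq:tele}, $\E Z=x$. By \eqref{eq:energy}, $\E\|Z\|^2\le(1+\omega)\|x\|^2-\omega U_m$, so $\E\|Z-x\|^2\le\omega(\|x\|^2-U_m)$. Moreover, $\cQ(x)-Z=\mathbf 1_{J\ge m}(\cC(z_m)-z_m)$, and hence $\E\|\cQ(x)-Z\|^2\le(1-\delta)U_m\le\omega U_m$. Consequently,
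\[
\E\|\cQ(x)-x\|^2\le2\omega(\|x\|^2-U_m)+2\omega U_m=2\omega\|x\|^2,
\]
\[
\|\E\cQ(x)-x\|^2=q^{2(m-1)}\|\E[\cC(z_m)-z_m]\|^2\le(1-\delta)q^{m-1}U_m\le(1-\delta)q^{m-1}\|x\|^2 .
\]
Finally, if $q^2=1-\delta$, then $\omega=q^2/(q-q^2)=q/(1-q)$ and $1/(1-q)=(1+q)/\delta\le2/\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:up}
Under Assumption~\ref{as:indep} and with $\alpha=\du/4$, Algorithm~\ref{alg:main} satisfies $\|\bar r\|_T\le\frac4{\du\sqrt N}\|s\|_T$.
\end{lemma}
\begin{IEEEproof}
Let $\nu_t^i=s_t^i+\alpha r_{t-1}^i-p_t^i$, so that $r_t^i=(1-\alpha)r_{t-1}^i+\nu_t^i$. Given everything that precedes line 5 of iteration $t$, the vectors $\nu_t^1,\dots,\nu_t^N$ are independent, and they have mean zero by Lemma~\ref{lem:op}(a). Thus all the $\nu_t^i$ are pairwise orthogonal in $L^2$. Since $r_t^i=\sum_{j\le t}(1-\alpha)^{t-j}\nu_j^i$, it follows that $\|\bar r\|_T^2=\|r\|_T^2/N$.

Next, $1+2\omega=\frac{1+q}{1-q}\le4/\du=1/\alpha$, which implies $(1-\alpha)^2+2\omega\alpha^2\le1-\alpha$. Therefore
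\[
\E\|r_t^i\|^2\le(1-\alpha)^2\E\|r_{t-1}^i\|^2+\omega\E\|s_t^i+\alpha r_{t-1}^i\|^2\le(1-\alpha)\E\|r_{t-1}^i\|^2+2\omega\E\|s_t^i\|^2 .
\]
Summing over $t$ and $i$, with $r_{-1}^i=0$ and $\omega\le2/\du$, gives $\|r\|_T^2\le\frac{2\omega}\alpha\|s\|_T^2\le\frac{16}{\du^2}\|s\|_T^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:kernel}
For $\beta\in(0,1)$ and $j\ge0$, let $h_j=\beta^2(j+1)(1-\beta)^j$, $H_j=\sum_{l>j}h_l$ and $h'_j=h_j-h_{j-1}$, where $h_{-1}=0$. Then
\[
\sum_jh_j=1,\qquad\sum_jh_j^2\le\beta,\qquad\sum_jH_j^2\le\sum_jH_j\le\frac2\beta,\qquad\sum_j|h'_j|\le2\beta,\qquad\sum_j(h'_j)^2\le2\beta^3 .
\]
\end{lemma}
\begin{IEEEproof}
The sequence $h$ is the law of a sum of two independent geometric variables on $\{0,1,\dots\}$. So its mass is $1$, $H_j\le1$, and $\sum_jH_j$ equals its mean $2(1-\beta)/\beta$. Since $(j+1)\beta(1-\beta)^j$ is a binomial probability, $h_j\le\beta$, which gives $\sum_jh_j^2\le\beta$. Finally, $h'_j=\beta^2(1-\beta)^j-\beta h_{j-1}$ is the difference of two sequences that take values in $[0,\beta^2]$ and each sum to $\beta$. Hence $|h'_j|\le\beta^2$ and $\sum_j|h'_j|\le2\beta$, and the last bound follows.
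\end{IEEEproof}

The next lemma serves both theorems.

\begin{lemma}\label{lem:master}
Let Assumptions~\ref{as:smooth}--\ref{as:indep} hold. Run Algorithm~\ref{alg:main} with any $\alpha$ and any limit $m$ for which $\|\bar r\|_T\le\Lambda\|s\|_T$. If $\beta\le\dd$, $\beta\Lambda\le4$ and $\eta\le\beta/(48L)$, then
\[
\|\nabla f(x)\|_T^2\le\frac{4\Delta}{\eta T}+16\bigg[\frac{\beta\sigma^2}N+2\Lambda^2\beta^3\sigma^2+\frac{2B_0}{\beta T}+\frac{\Lambda^2\beta B_1}T\bigg].
\]
\end{lemma}
\begin{IEEEproof}
Let $\Gamma=\|g\|_T$ and define the virtual sequence $\hat x_t=x_t-\eta e_t$. It satisfies $\hat x_0=x_0$ and $\hat x_{t+1}=\hat x_t-\eta g_t$. From $e_0=0$ and $\E\|e_{t+1}\|^2\le(1-\dd)\E\|e_t+g_t\|^2$ we get $\|e\|_T\le\sqrt{1-\dd}\,(\|e\|_T+\Gamma)$, so
\begin{equation}\label{eq:e}
\|e\|_T\le2\Gamma/\dd\le2\Gamma/\beta .
\end{equation}

Decompose $\nabla f_i(x_t,\xi_t^i)-b^i=a_t^i+\pi_t^i+\zeta_t^i$, where
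\[
a_t^i=\nabla f_i(\hat x_t)-b^i,\qquad\pi_t^i=\nabla f_i(x_t)-\nabla f_i(\hat x_t),\qquad\zeta_t^i=\nabla f_i(x_t,\xi_t^i)-\nabla f_i(x_t).
\]
Put $\mu_0^i=0$ and $\mu_t^i=a_t^i-a_{t-1}^i$ for $t\ge1$. By smoothness and \eqref{eq:e},
\[
\|\mu\|_T\le L\eta\Gamma,\qquad\|\pi\|_T\le2L\eta\Gamma/\beta .
\]
By Assumption~\ref{as:var}, the $\zeta_t^i$ are pairwise orthogonal, with second moments at most $\sigma^2$.

Lines 3--4 give $v_t^i-b^i=(h*(a^i+\pi^i+\zeta^i))_t$. Substituting $a_t^i=a_0^i+\sum_{j\le t}\mu_j^i$ yields $(h*a^i)_t=a_t^i-H_ta_0^i-(H*\mu^i)_t$. Hence
\begin{align*}
v_t^i-\nabla f_i(\hat x_t)&=-H_ta_0^i-(H*\mu^i)_t+(h*\pi^i)_t+(h*\zeta^i)_t,\\
s_t^i&=h_ta_0^i+(h*\mu^i)_t+(h'*\pi^i)_t+(h'*\zeta^i)_t .
\end{align*}
Average the first identity over $i$. Then bound both identities term by term, using Lemma~\ref{lem:kernel} and the three facts above:
\begin{align*}
\|\bar v-\nabla f(\hat x)\|_T&\le\sqrt{\frac{2B_0}{\beta T}}+\frac{2L\eta}\beta\Gamma+\frac{2L\eta}\beta\Gamma+\sigma\sqrt{\frac\beta N},\\
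\|s\|_T&\le\sqrt{\frac{\beta B_1}T}+L\eta\Gamma+4L\eta\Gamma+\sigma\sqrt{2\beta^3}.
\end{align*}
Our conditions give $L\eta(4/\beta+5\Lambda)\le24L\eta/\beta\le1/2$. So \eqref{eq:g} and the hypothesis on $\bar r$ imply
\begin{equation}\label{eq:err}
\|g-\nabla f(\hat x)\|_T\le\frac\Gamma2+W,\qquad
W=\sigma\sqrt{\frac\beta N}+\Lambda\sigma\sqrt{2\beta^3}+\sqrt{\frac{2B_0}{\beta T}}+\Lambda\sqrt{\frac{\beta B_1}T}.
\end{equation}

The $L$-smoothness of $f$ gives
\[
f(\hat x_{t+1})\le f(\hat x_t)-\frac\eta2\|\nabla f(\hat x_t)\|^2-\frac\eta2(1-L\eta)\|g_t\|^2+\frac\eta2\|g_t-\nabla f(\hat x_t)\|^2 .
\]
Take expectations, sum over $t$, and apply \eqref{eq:err} with $(\Gamma/2+W)^2\le\Gamma^2/2+2W^2$. Since $L\eta\le1/4$,
\[
\|\nabla f(\hat x)\|_T^2+\frac{\Gamma^2}4\le\frac{2\Delta}{\eta T}+2W^2 .
\]
Finally, $\|\nabla f(x)\|_T\le\|\nabla f(\hat x)\|_T+\|\bar\pi\|_T\le\|\nabla f(\hat x)\|_T+\Gamma/2$. Thus $\|\nabla f(x)\|_T^2\le\frac{4\Delta}{\eta T}+4W^2$. The claim follows because $W^2$ is at most four times the sum of the squares of its four terms.
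\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:up}, we may take $\Lambda=4/(\du\sqrt N)$ in Lemma~\ref{lem:master}. The condition $\beta\Lambda\le4$ is then $\beta\le\du\sqrt N$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Write $E=\sqrt{L\Delta\sigma^2/(NT)}$. The choice of $\beta$ gives
\[
\frac{L\Delta}{\beta T}\le E+\frac{L\Delta}{\delta T},\qquad\frac{\beta^3\sigma^2}{\delta^2N}\le\frac{\beta\sigma^2}N\le E .
\]

(a) For $b^i=0$ we have $B_0\le2L\Delta$ and $B_1=G^2$. The bound of Theorem~\ref{thm:main} is then at most $\frac{256L\Delta}{\beta T}+528E+\frac{256G^2}{\delta NT}$, which gives the claim.

(b) In $T$ iterations, worker $i$ computes the mean $\tilde g^i$ of $T$ stochastic gradients at $x_0$. In $T$ further iterations it sends $b^i=\cQ[\cC_i^{[T]}](\tilde g^i)$, which is a sum of $T$ outputs of $\cC_i$. For this operator $q=(1-\delta)^{T/2}\le e^{-\delta T/2}\le1/e$, so $\omega\le2e^{-\delta T/2}\le1$. The $b^i$ are independent and have means $\nabla f_i(x_0)$. Hence $B_0=B_1/N$ and
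\[
B_1\le\frac{\sigma^2}T+\omega\Big(G^2+\frac{\sigma^2}T\Big)\le\frac{2\sigma^2}T+2e^{-\delta T/2}G^2 .
\]
Since $\beta\le\delta$ and $\beta T\ge2$, the last two terms in Theorem~\ref{thm:main} add up to at most
\[
\frac{288B_1}{N\beta T}\le\frac{144\beta\sigma^2}N+\frac{288G^2}Ne^{-\delta T/2},
\]
which gives the claim. If $\beta T<2$, then $\|\nabla f(x_0)\|^2\le2L\Delta\le\frac{4L\Delta}{\beta T}$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary~\ref{cor:asym}}]
We have $\sigma^2/N=L\Delta/(\theta T)$, $\beta^2\le\theta$, $\beta^4\le\du^2\theta$ and $B_0\le2L\Delta$. So each of the first four terms in Theorem~\ref{thm:main} is $O(L\Delta/(\beta T))$. The fifth is at most $256G^2/(\du\sqrt N\,T)$. It remains to bound $1/\beta$ by the sum of the reciprocals of the four entries of the minimum.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:minimax}, upper bound}]
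For $m=\infty$, use Corollary~\ref{cor:rate}(a). For finite $m$, let
\[
R=\bigg\lceil\max\bigg\{\frac5\delta,\ \frac{\sigma^2}{N\epsilon},\ \frac2{m\delta}\ln\Big(1+\frac{\delta\sigma^2}\epsilon\Big)\bigg\}\bigg\rceil,\qquad q=(1-\delta)^{R/2}\le e^{-5/2}<\frac19 .
\]
Run $S$ steps of Algorithm~\ref{alg:main} with mini-batches of size $R$, the operators $\cC_0^{[R]},\dots,\cC_N^{[R]}$, the limit $m$, and $b^i=0$, $\alpha=1$, $\beta=1/2$, $\eta=1/(96L)$. The gradient variance is now $\sigma^2/R$, and the contraction parameter is $1-q^2\ge\beta$.

One step fits into $4R$ iterations of $\cA_m$. The first $R$ are used for sampling. The next $R$ accommodate the at most $(m-1)R$ untransmitted calls to $\cC_i$. The last $2R$ carry the uplink and downlink messages, one per iteration. Since $J$ is drawn first, the transmitted calls are designated in advance. The expected number of calls per uplink message is at most $\E J\le9/8$.

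Let $z_t^i=s_t^i+r_{t-1}^i$, so that $r_t^i=z_t^i-p_t^i$. Since $2\omega=2q/(1-q)\le1/4$, Lemma~\ref{lem:op}(b) gives $\|r\|_S\le\|z\|_S/2$. Together with $\|z\|_S\le\|s\|_S+\|r\|_S$, this yields $\|z\|_S\le2\|s\|_S$. Given the inputs, the $r_t^i$ are independent across workers. Splitting $\bar r_t$ into its conditional mean and its fluctuation, and using both bounds of Lemma~\ref{lem:op}(b), we obtain
\[
\|\bar r\|_S^2\le\Big(q^{m+1}+\frac1{4N}\Big)\|z\|_S^2\le\Big(q^m+\frac1N\Big)\|s\|_S^2 .
\]
So Lemma~\ref{lem:master} applies with $\Lambda^2=q^m+1/N\le2$, and it gives
\[
\|\nabla f(x)\|_S^2=O\bigg(\frac{L\Delta+G^2}S+\frac{\sigma^2}{NR}+\frac{q^m\sigma^2}R\bigg).
\]
By the choice of $R$, we have $\sigma^2/(NR)\le\epsilon$ and $q^m\sigma^2/R\le\delta\sigma^2/(1+\delta\sigma^2/\epsilon)\le\epsilon$. With $S=\lceil L\Delta/\epsilon\rceil$, the accuracy after $4RS$ iterations is $O(\epsilon)$. Dividing $\epsilon$ by a numerical constant completes the proof.
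\end{IEEEproof}

\subsection{Proof of the Lower Bound}
We use two published results.

\emph{Fact 1} (Arjevani et al.~\cite{arjevani}). An algorithm is zero-respecting if the support of each query lies in the union of the supports of the earlier stochastic gradients. There are numerical constants $c,c'>0$ with the following property. For $\epsilon\le c'L\Delta$, a zero-respecting algorithm needs at least $cL\Delta\sigma^2/\epsilon^2$ queries to reach $\E\|\nabla f(x)\|\le\sqrt\epsilon$ on all $L$-smooth functions with $f(0)-\inf f\le\Delta$ and all unbiased oracles of variance at most $\sigma^2$.

\emph{Fact 2} (Carmon et al.~\cite{carmon}). Let $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, and $\Psi(a)=0$ otherwise. Let $\Phi(b)=\sqrt e\int_{-\infty}^be^{-t^2/2}dt$ and $\phi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b)$. With the convention $x_{(0)}=1$, put
\[
F(x)=\sum_{k=1}^K\phi(x_{(k-1)},x_{(k)}).
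\]
Then $F(0)-\inf F\le12K$, and $\|\nabla F(x)\|>1$ whenever $x_{(K)}=0$.

\textbf{The hard functions.} Call the $k$-th summand of $F$ \emph{link} $k$. Following \cite{huang}, split $F=F_{\rm odd}+F_{\rm even}$ according to the parity of the links. The functions $\Psi$, $\Phi$ and their first two derivatives are bounded, and links of equal parity involve disjoint variables. So there is a numerical constant $\ell\ge1$ such that both parts are $\ell$-smooth and have all partial derivatives bounded by $\ell$ in absolute value.

Assign $N_{\rm odd}=\lceil N/2\rceil$ workers to the odd links and $N_{\rm even}=\lfloor N/2\rfloor$ to the even links. We say that a worker \emph{owns} the links of its group. For a worker $i$ in the group $\star\in\{\mathrm{odd},\mathrm{even}\}$, set
\[
f_i(x)=2\sqrt\epsilon\,\lambda\frac N{N_\star}F_\star(x/\lambda),\qquad\lambda=\frac{6\ell\sqrt\epsilon}L,\qquad K=\bigg\lfloor\frac{L\Delta}{144\ell\epsilon}\bigg\rfloor .
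\]
We regard these as functions on $\R^{K+D}$ that ignore the last $D$ coordinates. Since $N/N_\star\le3$, each $f_i$ is $L$-smooth, and its partial derivatives are bounded by $\gamma=6\ell\sqrt\epsilon$. Also $f(x)=2\sqrt\epsilon\lambda F(x/\lambda)$, so $f(0)-\inf f\le\Delta$ and
\begin{equation}\label{eq:large}
x_{(K)}=0\quad\Longrightarrow\quad\|\nabla f(x)\|^2>4\epsilon .
\end{equation}
Take $c_0=\min\{c',1/(288\ell^2)\}$. Then $K\ge2$ and $K-1=\Omega(L\Delta/\epsilon)$. Because $\phi(a,b)=0$ for $|a|\le1/2$, for every $k\in[K]$ we have
\begin{equation}\label{eq:chain}
x_{(k)}=0\ \text{ and }\ (\nabla f_i(x))_{(k)}\ne0\quad\Longrightarrow\quad i\text{ owns link }k\ \text{ and }\ x_{(k-1)}\ne0 .
\end{equation}
In particular, only the first coordinate of $\nabla f_i(0)$ can be nonzero, so $G^2\le\gamma^2\le2L\Delta$.

Number the iterations $1,\dots,T$. A node \emph{holds} $k\in[K]$ if its subspace contains a vector with nonzero $k$-th coordinate. Let $\tau_k$ be the first iteration in which a worker transmits such a vector, and let $\tau'_k$ be the first in which the server broadcasts one. These times are $\infty$ if the event does not occur. Put $\tau_0=0$.

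\begin{lemma}\label{lem:progress}
Suppose that the gradient noise vanishes on the first $K$ coordinates, and that no compressor turns a zero among these coordinates into a nonzero. Then for $1\le k<K$ we have $\tau_k\le\tau'_k$, and no node holds any of $k+1,\dots,K$ up to the end of iteration $\tau'_k$.
\end{lemma}
\begin{IEEEproof}
The server evaluates no gradients, so $\tau_k\le\tau'_k$. By \eqref{eq:chain}, a worker that does not own link $k$ can come to hold $k$ only through a broadcast. It therefore does not hold $k$ at any of its queries in the iterations up to $\tau'_k$. Again by \eqref{eq:chain}, a coordinate $j\ge2$ can first appear only in a query by an owner of link $j$ that already holds $j-1$. The owners of link $k+1$ do not own link $k$. So $k+1$ does not appear in these iterations, and hence neither does any of $k+2,\dots,K$.
\end{IEEEproof}

\textbf{The hard oracle and compressor.} Let $w$ be uniform on the $2D$ signed standard basis vectors of the last $D$ coordinates, drawn afresh at each use. The oracle returns $\nabla f_i(x)+\sigma w$, which satisfies Assumption~\ref{as:var}.

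Define a map $P$ as follows. Let $k$ be the largest index in $[K]$ with $x_{(k)}\ne0$. If $k$ exists and $|x_{(k)}|\le\|x\|/2$, then $P(x)$ is $x$ with this coordinate set to zero. Otherwise $P(x)=x$. In either case $\langle x,P(x)\rangle=\|P(x)\|^2\ge\frac34\|x\|^2$. The server uses the identity, and every worker uses
\begin{equation}\label{eq:hard}
\cC(x)=\chi\big(P(x)+\kappa\|P(x)\|w\big),\qquad\chi=\frac{4\delta}3,\qquad\kappa=\sqrt{\frac{1-\chi}\chi}.
\end{equation}
This is a $\delta$-contraction operator. Indeed, $\E w=0$ and $\|w\|=1$ give
\[
\E\|x-\cC(x)\|^2=\|x\|^2-2\chi\|P(x)\|^2+\chi^2(1+\kappa^2)\|P(x)\|^2=\|x\|^2-\chi\|P(x)\|^2\le(1-\delta)\|x\|^2 .
\]
For $\delta\le1/2$ we have $\chi\le2/3$, and so $\kappa^{-2}\le4\delta$. The hypotheses of Lemma~\ref{lem:progress} hold.

For finite $m$, a run draws at most $NT(m+1)$ vectors $w$. Take $D=(NT(m+1))^2$. By a union bound, the event $\mathcal E$ that all of them lie on different coordinates has probability at least $1/2$.

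\begin{lemma}\label{lem:cert}
Let $m<\infty$, $\delta\sigma^2>4\gamma^2$ and $n=\big\lfloor\frac1{5m\delta}\ln\frac{\delta\sigma^2}{4\gamma^2}\big\rfloor$. On $\mathcal E$, every algorithm in $\cA_m$ satisfies $\tau_k\ge\tau_{k-1}+n+1$ for $1\le k<K$.
\end{lemma}
\begin{IEEEproof}
The argument is deterministic on $\mathcal E$. We may assume that $\tau_k$ is finite. No node holds $k$ up to the end of iteration $\tau_{k-1}$; this is trivial for $k=1$ and follows from Lemma~\ref{lem:progress} otherwise. So $\tau_{k-1}<\tau_k$. Suppose that $\tau_k\le\tau_{k-1}+n$, and follow the operations of iterations $\tau_{k-1}+1,\dots,\tau_k$ one at a time. By Lemma~\ref{lem:progress}, no node holds any of $k+1,\dots,K$ during this period.

For each worker $i$ we maintain a vector $y^i$, supported on the coordinates of the vectors $w$ drawn so far. Call a vector \emph{neutral} if its $k$-th coordinate is zero and it is orthogonal to all of $y^1,\dots,y^N$. We keep three invariants:
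\begin{enumerate}
\item[(i)] $\langle v,y^i\rangle=v_{(k)}$ for all $i\in[N]$ and $v\in V_i$;
\item[(ii)] $\langle v,y^j\rangle=0$ for all distinct $i,j\in[N]$ and $v\in V_i$;
\item[(iii)] every vector of $V_0$ is neutral.
\end{enumerate}
At the start they hold with all $y^i=0$. We show below that a query by worker $i$ adds at most $\gamma^2/\sigma^2$ to $\|y^i\|^2$, that one of its compressor calls multiplies $\|y^i\|^2$ by at most $1+4\delta$, and that nothing else changes $y^i$. The period contains at most $n$ queries and $mn$ calls by worker $i$. Using $n\le e^{\delta n}/\delta$, we therefore have at every stage of the induction
\begin{equation}\label{eq:y}
\|y^i\|^2\le\frac{n\gamma^2}{\sigma^2}(1+4\delta)^{mn}\le\frac{\gamma^2}{\delta\sigma^2}e^{5m\delta n}\le\frac14 .
\end{equation}
On $\mathcal E$, a newly drawn $w$ is orthogonal to all existing subspaces and to all the $y^j$. We change $y^i$ only along this new $w$. Inner products with existing vectors are thus unaffected, and only the new vector has to be checked.

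\emph{A query by worker $i$.} The new vector is $v=\nabla f_i(x)+\sigma w$. Replace $y^i$ by $y^i+(v_{(k)}/\sigma)w$. The gradient is supported on the first $K$ coordinates, where every $y^j$ vanishes. So now $\langle v,y^i\rangle=v_{(k)}$, and $\langle v,y^j\rangle=0$ for $j\ne i$. The squared norm of $y^i$ grows by $v_{(k)}^2/\sigma^2\le\gamma^2/\sigma^2$.

\emph{A call by worker $i$ at $x\in V_i$.} If $x=0$, the output is $0$, which is neutral. Otherwise, (i) and \eqref{eq:y} give
\[
|x_{(k)}|=|\langle x,y^i\rangle|\le\|x\|/2 .
\]
Since $x$ vanishes on the coordinates $k+1,\dots,K$, the definition of $P$ shows that $P(x)_{(k)}=0$. Hence the output $v=\cC(x)$ has $v_{(k)}=0$. Replace $y^i$ by
\[
y^i-\frac{\langle P(x),y^i\rangle}{\kappa\|P(x)\|}\,w .
\]
By \eqref{eq:hard}, $v$ is orthogonal to the new $y^i$. By the Cauchy--Schwarz inequality, $\|y^i\|^2$ is multiplied by at most $1+\kappa^{-2}\le1+4\delta$. For $j\ne i$, the vector $x-P(x)$ is supported on the first $K$ coordinates, so (ii) gives $\langle v,y^j\rangle=\chi\langle P(x),y^j\rangle=\chi\langle x,y^j\rangle=0$. Thus $v$ is neutral.

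\emph{Transmissions.} A neutral vector stays neutral, and it can be added to any subspace without violating (i)--(iii). Uplink messages are neutral by the previous step. The server's outputs lie in $V_0$ and are neutral by (iii).

This completes the induction. It shows that every uplink message in iteration $\tau_k$ has zero $k$-th coordinate, which contradicts the definition of $\tau_k$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:minimax}, lower bound}]
Suppose that an algorithm in $\cA_m$ reaches accuracy $\epsilon$ in $T$ iterations on every admissible instance. We test it on three instances.

First, take the hard functions with exact gradients, the identity on the workers and the erasure operator on the server. By Lemma~\ref{lem:progress}, the answer can have a nonzero $K$-th coordinate only if $\tau'_1<\dots<\tau'_{K-1}\le T$. This requires $K-1$ unerased broadcasts. Each broadcast is designated before its output is seen, so the expected number of unerased ones is at most $\delta T$. If $\delta T\le(K-1)/2$, then Markov's inequality and \eqref{eq:large} give $\E\|\nabla f\|^2\ge2\epsilon$. Hence
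\begin{equation}\label{eq:lb1}
T>\frac{K-1}{2\delta}=\Omega\Big(\frac{L\Delta}{\delta\epsilon}\Big).
\end{equation}

Second, let all workers share one function and one oracle, and let all compressors be the identity. Then $G^2\le2L\Delta$. The algorithm is zero-respecting and makes at most $NT+1$ queries, counting its answer. Since $T\ge1$, Fact 1 and Jensen's inequality give
\begin{equation}\label{eq:lb2}
T=\Omega\Big(\frac{L\Delta\sigma^2}{N\epsilon^2}\Big).
\end{equation}
This proves the theorem for $m=\infty$.

Third, let $m<\infty$ and $\delta\sigma^2>4\gamma^2=144\ell^2\epsilon$. Take the hard functions with the hard oracle and compressor. On $\mathcal E$, Lemma~\ref{lem:cert} gives $\tau_{K-1}\ge(K-1)(n+1)$. If $T\le(K-1)(n+1)$, then by Lemma~\ref{lem:progress} the answer has zero $K$-th coordinate on $\mathcal E$, and \eqref{eq:large} gives $\E\|\nabla f\|^2\ge2\epsilon$. Therefore
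\begin{equation}\label{eq:lb3}
T\ge\frac{K-1}{5m\delta}\ln\max\Big\{1,\frac{\delta\sigma^2}{144\ell^2\epsilon}\Big\},
\end{equation}
and this holds trivially when $\delta\sigma^2\le144\ell^2\epsilon$. Finally,
\[
\ln\Big(1+\frac{\delta\sigma^2}\epsilon\Big)\le\ln(1+144\ell^2)+\ln\max\Big\{1,\frac{\delta\sigma^2}{144\ell^2\epsilon}\Big\}.
\]
The constant term on the right is covered by \eqref{eq:lb1}. Adding \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} proves the theorem.
\end{IEEEproof}

\end{document}
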